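\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Adaptivity from Constant Steps:\\ A Short Convergence Proof for MADGRAD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Defazio and Jelassi for MADGRAD. We write the adaptive iterate as a superposition of gradient descent runs with constant denominators, so that the analysis of the adaptive scaling reduces to expanding a square and integrating a linear function. With the original assumptions and parameters, the constant in the bound falls from $6$ to $15/8$. One further estimate gives the original bound for the unmodified algorithm, whose denominator does not contain the gradient bound.
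\end{abstract}

\section{Introduction}

Gradient descent with a constant step size has a very short analysis: one expands a squared distance and sums. Adaptive methods normally need more. Their step sizes change with the gradients, so the usual proof first tracks a potential that changes at every step, and then bounds the sum of error terms that this leaves behind.

The MADGRAD method of \citet{madgrad} is an example. It combines dual averaging, momentum and a coordinate-wise cube-root denominator. Its main guarantee is a $k^{-1/2}$ rate for the last iterate on unconstrained stochastic convex problems. The published proof uses three properties of a support function, three lemmas and a one-step Lyapunov theorem.

We show that the constant step size calculation is enough to handle the adaptivity. The complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:rate} and relies on no cited result.

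\section{Problem Setup}

Let $f(x)=\E_\xi[f(x,\xi)]$ be finite on $\mathbb{R}^D$, with a minimizer $x_*$. Each $f(\cdot,\xi)$ is convex, and $\nabla f(x,\xi)$ is a measurable choice of subgradient satisfying
\[
\|\nabla f(x,\xi)\|_\infty\le G\qquad\text{for all }x,\xi,
\]
where $G>0$. The samples $\xi_0,\xi_1,\dots$ are independent copies of $\xi$.

Fix a starting point $x_0$ and a step size $\gamma>0$. Put $\lambda_t=\gamma\sqrt{t+1}$, $s_0=v_0=0$ and $z_0=x_0$. With all vector operations taken coordinate-wise, MADGRAD computes $g_t=\nabla f(x_t,\xi_t)$ and
\begin{equation}\label{eq:method}
\begin{aligned}
s_{t+1}&=s_t+\lambda_tg_t, & z_{t+1}&=x_0-s_{t+1}/a_{t+1},\\
v_{t+1}&=v_t+\lambda_tg_t^2,\qquad & x_{t+1}&=(1-c_{t+1})x_t+c_{t+1}z_{t+1}.
\end{aligned}
\end{equation}
The theorem of Defazio and Jelassi concerns the denominator
\begin{equation}\label{eq:denominator}
a_t=\sqrt[3]{\lambda_tG^2+v_t}.
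\end{equation}
Throughout, $k\ge1$ is the number of steps, and
\[
R=\|x_0-x_*\|_2,\qquad A=\sqrt[3]{(k+1)\lambda_kG^2},\qquad
\Reg=\sum_{t=0}^k\lambda_t\langle g_t,z_t-x_*\rangle .
\]
We call $\Reg$ the regret. We assume $R>0$, since otherwise $x_0$ is optimal and the step size prescribed below is zero.

\section{Related Work}

The original proof follows the support function analysis of dual averaging by \citet{nesterov2009}, and its extension to double averaging by \citet{nesterov2015}. \citet{cutkosky2019a} showed that this kind of momentum converts any regret bound into a last-iterate bound. Our treatment of momentum is the argument of these last two papers, with the comparison of weights that \citet[Lemma 3]{madgrad} added to it. We reprove it, but it is not new.

The shortest route to the theorem that we know from the literature combines that conversion with the regret inequality for follow-the-regularized-leader \citep[see][]{mcmahan2017}. \citet{li2022} carry this out for general non-increasing coordinate-wise step sizes, and \citet{pethick2026} use the same plan for optimistic dual averaging. Their averaging weights differ slightly from those of MADGRAD. For quadratic regularizers the regret inequality can also be derived by direct algebra, as in \citet{dadapt}. With adaptive step sizes, each of these routes then needs a summation lemma of the type used by \citet{duchi2011} and \citet{mcmahanstreeter2010}.

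Our regret bound draws on three earlier ideas. The constant step size inequality is classical \citep[see][]{zinkevich2003}. \citet{mcmahan2010} observed that each dual averaging iterate is the endpoint of a constant step size run, with a different run for each iterate. \citet{cutkosky2019b} showed that when the iterates of unconstrained learners are added, one learner can be compared with the target and the others with zero. We apply that principle to a continuum of stopped runs, obtained from the layer-cake formula, a continuous form of summation by parts. We are not aware of an earlier analysis of adaptive dual averaging by this decomposition.

\citet{orabona2018} removed the gradient bound from the denominator of square-root dual averaging. Theorem~\ref{thm:practical} is a cube-root counterpart of their result.

\section{Design}

This section explains the idea of the proof in one coordinate, with $x_0=0$.

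\subsection{A superposition of stopped runs}

If the denominator were a constant $a$, then $-s_t/a$ would be gradient descent on the weighted gradients $\lambda_tg_t$ with step size $1/a$. The true denominators increase, but never exceed $A$, so
\[
z_t=-\frac{s_t}{a_t}=-\frac{s_t}{A}+\int_0^A\mathbf{1}[a_t\le a]\Bigl(-\frac{s_t}{a}\Bigr)\frac{da}{a}.
\]
The first term is a constant step size run that lasts for all $k$ steps. The integral adds one run for each level $a$, which is switched off once $a_t$ passes $a$. We compare the first run with $x_*$, and every other run with its own starting point.

\subsection{The cube root}

The run at level $a$ is switched off before its accumulated squared gradient $v$ can exceed $a^3$. Its cost is therefore bounded in terms of $a$, whatever the gradients were. The factor $a^3$ meets the weight $a^{-2}$ in the integral above, which leaves $\int_0^Aa\,da$.

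\section{Convergence Theory}

The following is Theorem 1 of \citet{madgrad}, with $15/8$ in place of $6$.

\begin{thm}\label{thm:main}
Run \eqref{eq:method} with the denominator \eqref{eq:denominator} and the parameters
\[
c_t=\frac{3/2}{t+3/2},\qquad \gamma=\frac{R^{3/2}}{k^{3/4}D^{3/4}G^{1/2}}.
\]
Then
\[
\E[f(x_k)-f(x_*)]\le\frac{15}{8}\,\frac{RGD^{1/2}}{k^{1/2}}.
\]
\end{thm}

Defazio and Jelassi introduced the term $\lambda_tG^2$ for the sake of their analysis, and their Algorithm 1 omits it. In our proof the term only controls the last step of each stopped run. That step can instead be estimated directly.

\begin{thm}\label{thm:practical}
Run \eqref{eq:method} with the parameters of Theorem~\ref{thm:main} and the denominator $a_t=\sqrt[3]{v_t}+\epsilon$, where $\epsilon\ge0$ and $0/0=0$. Then
\[
\E[f(x_k)-f(x_*)]\le\Bigl(\frac{39}{8}+\frac{3\epsilon}{4A}\Bigr)\frac{RGD^{1/2}}{k^{1/2}}.
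\]
In particular, the constant is at most $6$ when $\epsilon\le3A/2$.
\end{thm}

\subsection{Adaptivity}

The shorter proof retains the dependence on the observed gradients. For the denominator \eqref{eq:denominator}, the same $c_t$ and any $\gamma>0$, Appendix~\ref{app:adaptive} gives
\begin{equation}\label{eq:adaptive}
\E[f(x_k)-f(x_*)]\le\frac{3}{4\gamma(k+1)^{3/2}}\sum_{d=1}^D
\E\Bigl[a_{kd}(x_{0d}-x_{*d})^2+\frac32\lambda_k\Bigl(\sum_{t=0}^k\lambda_tg_{td}^2\Bigr)^{2/3}\Bigr].
\end{equation}
Since $a_k\le a_{k+1}$, this implies the first bound in Section 6.1 of \citet{madgrad}.

\subsection{Comparison to earlier proofs}

The original proof and the route through online learning both treat the changing denominator in two stages:
\begin{itemize}
\item A time-varying potential, written either as a support function or explicitly as $s_t^2/(2a_t)$, reduces the problem to the error sum $\sum_t\lambda_t^2g_t^2/a_t$.
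\item A separate lemma bounds this sum. In \citet[Lemma 2]{madgrad} it is proved by induction, using the concavity of $v^{2/3}$.
\end{itemize}
Here a single integration of the constant step size inequality replaces both stages. No time-varying potential is introduced, and the error sum never arises. The momentum step is common to all three proofs.

\section{Conclusion}

The convergence of MADGRAD follows from the constant step size inequality for gradient descent, integrated over the levels of the denominator, together with the usual momentum argument. The decomposition relies on $z_t$ being affine in $1/a_t$ in each coordinate. It covers the whole setting of the original theorem, but we make no claim for projected or non-Euclidean variants.

\appendix
\section{Theory}

\subsection{Regret lemma}\label{app:lemma}

\begin{lem}\label{lem:regret}
With the denominator \eqref{eq:denominator}, every sample path satisfies
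\[
2\,\Reg\le AR^2+\tfrac32D\lambda_kA^2 .
\]
\end{lem}

\begin{proof}
Work in one coordinate and write $u=x_*-x_0$. For any real $y$ and $0\le n\le k+1$, expanding the square of $y+s_n=y+\sum_{t<n}\lambda_tg_t$ gives
\begin{equation}\label{eq:square}
-2\sum_{t<n}\lambda_tg_t(y+s_t)=y^2+\sum_{t<n}\lambda_t^2g_t^2-(y+s_n)^2\le y^2+\lambda_kv_n .
\end{equation}
The definitions and $g_t^2\le G^2$ give $0<a_0\le\dots\le a_k\le A$ and $v_{t+1}\le a_t^3$. So for each $a>0$, the indices $t\le k$ with $a_t\le a$ form a possibly empty initial segment $\{t<n\}$, and $v_n\le a^3$. For $a=A$ this segment contains every $t\le k$. Now write
\begin{equation}\label{eq:layers}
x_*-z_t=u+\frac{s_t}{a_t}=\frac{Au+s_t}{A}+\int_0^A\mathbf{1}[a_t\le a]\,s_t\,\frac{da}{a^2}.
\end{equation}
Multiply by $-2\lambda_tg_t$ and sum over $t\le k$. Applying \eqref{eq:square} with $y=Au$ to the first term, and with $y=0$ under the integral, we get
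\[
2\sum_{t=0}^k\lambda_tg_t(z_t-x_*)\le\frac{A^2u^2+\lambda_kA^3}{A}+\int_0^A\lambda_ka^3\,\frac{da}{a^2}
=Au^2+\frac32\lambda_kA^2 .
\]
Summing over the $D$ coordinates proves the lemma.
\end{proof}

\subsection{Convergence rate}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_t=\E[f(x_t)-f(x_*)]\ge0$. Each iterate is a bounded random vector, so all expectations are finite. Set $x_{-1}=x_0$ and $\lambda_{-1}=0$. For $t\ge0$ the averaging step can be written as
\[
3(z_t-x_*)=3(x_t-x_*)+2t(x_t-x_{t-1}).
\]
Given $\xi_0,\dots,\xi_{t-1}$, the mean of $g_t$ is a subgradient of $f$ at $x_t$. Hence
\begin{align*}
3\lambda_t\E\langle g_t,z_t-x_*\rangle
&\ge3\lambda_t\Delta_t+2t\lambda_t(\Delta_t-\Delta_{t-1})\\
&\ge(2t+3)\lambda_t\Delta_t-(2t+1)\lambda_{t-1}\Delta_{t-1}.
\end{align*}
The second line uses $2t\lambda_t\le(2t+1)\lambda_{t-1}$, which follows from $4t(t+1)\le(2t+1)^2$. The sum over $t\le k$ telescopes to
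\begin{equation}\label{eq:momentum}
(2k+3)\lambda_k\Delta_k\le3\,\E[\Reg].
\end{equation}
Put $B=RGD^{1/2}/k^{1/2}$. Since $A=\gamma^{1/3}G^{2/3}\sqrt{k+1}$ and $\gamma^{2/3}=R/(k^{1/2}D^{1/2}G^{1/3})$,
\begin{equation}\label{eq:tuning}
AR^2/\lambda_k=kB,\qquad DA^2=(k+1)B .
\end{equation}
Lemma~\ref{lem:regret} and \eqref{eq:momentum} therefore give
\[
\Delta_k\le\frac{3}{2}\cdot\frac{k+\frac32(k+1)}{2k+3}\,B\le\frac{15}{8}B. \qedhere
\]
\end{proof}

\section{Extensions}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Adaptive bound}\label{app:adaptive}

In the proof of Lemma~\ref{lem:regret}, use \eqref{eq:layers} with $a_k$ in place of $A$, and bound $v_n$ by $\min(a^3,v_{k+1})$. Since $v_{k+1}\le a_k^3$, the bound for one coordinate becomes
\begin{align*}
a_ku^2+\frac{\lambda_kv_{k+1}}{a_k}+\lambda_k\int_0^{a_k}\min(a^3,v_{k+1})\frac{da}{a^2}
&=a_ku^2+\lambda_k\int_0^\infty\min(a^3,v_{k+1})\frac{da}{a^2}\\
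&=a_ku^2+\frac32\lambda_kv_{k+1}^{2/3}.
\end{align*}
Sum over the coordinates and apply \eqref{eq:momentum}, which holds for every $\gamma>0$. As $(2k+3)\lambda_k\ge2\gamma(k+1)^{3/2}$, this proves \eqref{eq:adaptive}.

\subsection{The unmodified denominator}

\begin{proof}[Proof of Theorem~\ref{thm:practical}]
Work in one coordinate, with $u=x_*-x_0$. For $t\le k+1$ we have $v_t\le A^3$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
G^2s_t^2\le G^2\Bigl(\sum_{i<t}\lambda_i\Bigr)v_t\le A^3v_t .
\end{equation}
In particular the iterates are bounded even when $\epsilon=0$. Relations \eqref{eq:square}, \eqref{eq:momentum} and \eqref{eq:tuning} use no other property of the denominator, so they remain valid. In place of \eqref{eq:layers} we have
\[
x_*-z_t=\frac{(A+\epsilon)u+s_t}{A+\epsilon}+\int_0^A\mathbf{1}[v_t\le a^3]\,s_t\,\frac{da}{(a+\epsilon)^2}.
\]
This includes the case $v_t=0$, where $s_t=0$ and both sides equal $u$.

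For $a>0$, let $n$ be the largest index $t\le k$ with $v_t\le a^3$. Use \eqref{eq:square} with $y=0$ for the terms $t<n$, and \eqref{eq:cs} for the term $t=n$:
\[
-2\sum_{t\le n}\lambda_tg_ts_t\le\lambda_kv_n+2\lambda_kG|s_n|\le\lambda_k\bigl(a^3+2A^{3/2}a^{3/2}\bigr).
\]
Multiply the decomposition by $-2\lambda_tg_t$ and sum over $t\le k$. Apply \eqref{eq:square} with $y=(A+\epsilon)u$ to the first term and the last estimate under the integral. Dropping $\epsilon$ from the denominators of the resulting nonnegative terms gives
\begin{align*}
2\sum_{t=0}^k\lambda_tg_t(z_t-x_*)
&\le(A+\epsilon)u^2+\lambda_kA^2+\lambda_k\int_0^A\bigl(a+2A^{3/2}a^{-1/2}\bigr)\,da\\
&=(A+\epsilon)u^2+\frac{11}{2}\lambda_kA^2 .
\end{align*}
Summing over the coordinates and using \eqref{eq:momentum} and \eqref{eq:tuning},
\[
\Delta_k\le\frac32\cdot\frac{(1+\epsilon/A)k+\frac{11}{2}(k+1)}{2k+3}\,B
\le\Bigl(\frac{39}{8}+\frac{3\epsilon}{4A}\Bigr)B. \qedhere
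\]
\end{proof}

\end{document}
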